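# Gossip opinion dynamics over hidden networks: identification from one anonymous histogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much must be observed in order to identify a social network whose opinions follow the Friedkin and Johnsen model with gossip interactions. We prove that one probability distribution on the real line is enough. The observer pools the recorded opinions, without names, dates or order, and any number of agents may never be observed. On connected graphs in which every agent has at least two neighbors, self-loops included, the limiting histogram generically determines the whole model: the number of agents, the graph, the influence matrix, the susceptibilities, the prejudices, the activation rate and the relative sampling frequencies. In particular, the histogram of a single individual determines the entire network. For homogeneous sampling from an unknown panel, we also give an estimator that recovers the graph with probability tending to one and the parameters at rate $t^{-1/2}$. The proof uses congruences modulo a prime among the moments of the histogram.

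## 1 Introduction

Models of opinion formation describe how beliefs evolve on a given network of influences. In practice the network is seldom given, and its reconstruction from data has become a subject of its own [3]. Much of this work concerns the Friedkin and Johnsen (F&J) model [4], in which each individual balances the opinions of others against a fixed prejudice.

Methods based on equilibrium opinions [6, 7] need data on many different topics. Ravazzi, Hojjatinia, Lagoa and Dabbene [1, 2] saw that one topic can suffice when interactions follow a gossip protocol [5], because the opinions then fluctuate forever. They were motivated by two practical obstacles: interaction times are rarely observable, and only some individuals can be interviewed. Their Yule–Walker estimator tolerates missing data, but it still needs four things:

- every agent is observed with positive probability;
- every record carries the name of its agent;
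- records taken one step apart can be paired;
- the prejudice term of the dynamics is known.

Two lines of research relax some of these requirements for linear systems with additive noise. The first discards time and works with the joint stationary law. Covariances are treated in [8], and interventions in [11]. For non-Gaussian noise, Recke and Hansen [9] prove generic identifiability on connected graphs in continuous time. In discrete time, Recke et al. [10] prove generic identifiability for acyclic graphs with self-loops, and local identifiability when cycles are present. In all these results every coordinate is observed and labeled. The second line allows hidden agents, but uses labeled time series and structural assumptions on the hidden part [12].

We show that, for the gossip F&J model, none of the four requirements is needed for identifiability. The unordered list of recorded values determines the network, including the agents that never appear in the list. This has no counterpart for a Gaussian autoregressive process, where the stationary law of one agent consists of two numbers.

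The histogram is a mixture of one-dimensional projections of a self-affine measure. Recovering an iterated function system from its attractor or its invariant measure has been studied in the self-similar case [13, 14]. Here the matrices do not commute, their size is unknown, and no separation is assumed. We therefore take a different route. An arithmetic argument shows that two generic networks with the same histogram can be deformed together so that their outputs agree in law *as random functions of the parameters*. Complex analysis then forces the two networks to coincide.

## 2 Problem formulation

### 2.1 The F&J model with gossip interactions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $n$ agents, with self-loops allowed. We regard $\mathcal E$ as a symmetric set of arcs, and write $\bar e=(j,i)$ for the reverse of $e=(i,j)$. Put $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$ and $d_i=|\mathcal N_i|$.

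**Standing assumption.** $\mathcal G$ is connected and $d_i\ge2$ for every $i$.

A self-loop counts as a neighbor, so every connected graph with $n\geq 2$ and all self-loops is allowed. The influence matrix $W$ is row-stochastic and supported on $\mathcal E$. Agent $i$ has a susceptibility $\lambda_i\in[0,1)$ and a prejudice $u_i=x_i(0)$, and $\Lambda=\operatorname{diag}(\lambda)$.

At each time, independently of the past, a uniformly random set of $m$ agents is active, where $1\le m\le n$. The activation rate is $\beta=m/n$. Each active agent $i$ independently picks a uniform $j\in\mathcal N_i$ and sets

$$x_i(k+1)=\lambda_i\big((1-W_{ij})x_i(k)+W_{ij}x_j(k)\big)+(1-\lambda_i)u_i. \tag{1}$$

The other agents keep their opinions. This is the model of [1].

We use the parameters $\theta=(b,c)$, where

$$b_{ij}=\lambda_iW_{ij}\quad((i,j)\in\mathcal E),\qquad c_i=(1-\lambda_i)u_i .$$

Thus $\lambda_i=\sum_jb_{ij}$. For $e=(i,j)$, put $a_e=\lambda_i-b_e$ if $j\ne i$, and $a_e=\lambda_i$ if $j=i$. The update along $e$ becomes

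$$x_i\leftarrow a_ex_i+b_ex_j+c_i\quad(j\neq i),\qquad x_i\leftarrow a_ex_i+c_i\quad(j=i). \tag{2}$$

A *step* $s$ consists of an active set and one arc for each active agent. It acts by $x\mapsto A_s(b)x+D_sc$, where $D_s$ is the diagonal indicator matrix of the active set. A *history* $\omega=s_1s_2\cdots$ is a sequence of steps, most recent first, in which every agent is active infinitely often. By backward iteration [15], the stationary state is

$$X(\theta)=\Gamma(\omega)c,\qquad \Gamma(\omega)=\sum_{l\ge1}A_{s_1}\cdots A_{s_{l-1}}D_{s_l}, \tag{3}$$

where the steps of $\omega$ are i.i.d.

### 2.2 Observation models

Let $p(k)\in\{0,1\}^{\mathcal V}$ be i.i.d. selection vectors, independent of the dynamics, with unknown mean $\pi\ne0$. The observer receives only the multiset of values $x_i(k)$ with $k\le t$ and $p_i(k)=1$. Let $T$ be its size and $\widehat\mu_t$ its empirical distribution.

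Put $\nu=\pi/\sum_i\pi_i$, and call $\mathcal O=\{i:\nu_i>0\}$ the *panel*. Let $I$ have law $\nu$ and be independent of $\omega$. The *histogram* $\mu$ is the law of $X_I$, and $\mu_r$ is its $r$-th moment.

**Example 1 (Anonymous interviews).** The intermittent and independent sampling schemes of [1], with names and dates erased, are of this form.

**Example 2 (One respondent).** If $\mathcal O=\{o\}$, then $\mu$ is the stationary law of the opinion of agent $o$.

For laws on $[0,1]$, put $\operatorname{dist}(\mu,\mu')=\sum_{r\ge1}2^{-r}|\mu_r-\mu_r'|$. The following fact is proved in Appendix A.

**Proposition 1.** *If the units are chosen so that $u\in[0,1]^{\mathcal V}$, then $\operatorname{dist}(\widehat\mu_t,\mu)=O_P(t^{-1/2})$.*

A *model* is a tuple $(\mathcal G,m,\theta,\nu)$. It is *generic* if the coordinates of $\theta$ are algebraically independent over $\mathbb Q$. This holds for Lebesgue-almost every $(W,\Lambda,u)$ and puts no condition on $\nu$. In a generic model all $b_e$ are positive, and $\theta$ determines $(W,\Lambda,u)$. We ask whether $\mu$ determines the model up to a relabeling of the agents.

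## 3 Influence estimation

### 3.1 Proposed approach

Correlations between different times or different agents are not available. We replace them by correlations between *different parameter values*, driven by the same history:

$$M_{r,i}(\theta_1,\dots,\theta_r)=\mathbb E\big[X_i(\theta_1)\cdots X_i(\theta_r)\big].$$

These rational functions cannot be measured either. However, for a large prime $p$ and powers $q_1,\dots,q_r$ of $p$, they satisfy

$$\mathbb E\big[X_i(\theta)^{q_1+\dots+q_r}\big]\equiv M_{r,i}(\theta^{q_1},\dots,\theta^{q_r})\pmod p, \tag{4}$$

where powers of vectors are taken entrywise. In this sense the ordinary moments already contain the mixed ones. This leads to the following result, proved in Appendix B. Primes refer to a second model.

**Theorem 1.** *Let two generic models have the same histogram. Then there are a polydisc $U\subset\mathbb C^d$ centered at $0$ and holomorphic maps $\theta(\tau)$, $\theta'(\tau)$ on $U$ such that:*

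1. *at $\tau=0$ they take the given parameter values and have surjective differentials;*
2. *the random holomorphic functions $\tau\mapsto X_I(\theta(\tau))$ and $\tau\mapsto X'_{I'}(\theta'(\tau))$ have the same law.*

### 3.2 Estimating the network

For estimation we take $\nu$ uniform on an unknown panel. A *type* is a triple $(\mathcal G,m,\mathcal O)$ up to relabeling. Its *dimension* is $N=|\mathcal E|+n$, the number of coordinates of $\theta$. We suppose that $u\in[0,1]^{\mathcal V}$ and that $\lambda_i\le\bar\lambda$ for a known $\bar\lambda<1$. Among models satisfying these bounds, the estimator proceeds as follows.

- Find the least $N$ for which some model of dimension at most $N$ has a histogram within distance $T^{-1/4}$ of $\widehat\mu_t$. If there is none, return any model.
- Among models of dimension at most $N$, return one whose histogram is closest to $\widehat\mu_t$.

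## 4 Theoretical results

The main result is the following.

**Theorem 2.** *Let two generic models, possibly with different numbers of agents, have the same histogram. Then, after a relabeling of the agents,*

$$\mathcal G'=\mathcal G,\quad W'=W,\quad\Lambda'=\Lambda,\quad u'=u,\quad m'=m,\quad\nu'=\nu .$$

For uniform panels, finitely many moments suffice and the competing model need not be generic.

**Theorem 3.** *For each type, of dimension $N$, there are an integer $K$ and a nonzero polynomial $R$ such that the following hold whenever $R(\theta)\neq0$.*

1. *Every model with a uniform panel, dimension at most $N$ and the same first $K$ moments is a relabeling of the given one.*
2. *Under the bounds of Section 3.2, the estimator returns the true type with probability tending to one, and $\widehat\theta_t-\theta=O_P(t^{-1/2})$ up to relabeling.*

The proofs are in Appendices C and D.

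**Example 3 (The hypotheses cannot be dropped).** If all prejudices are equal, then $\mu$ is a point mass on every graph, so some genericity is needed. Connectedness is needed because an unobserved component has no effect on $\mu$. For the degree condition, take the path $1-2-3$ without loops and observe agent 2. Replacing $c_2$ by $c_2+\varepsilon$, and $c_j$ by $c_j-\varepsilon/b_{2j}$ for $j=1,3$, leaves $X_2$ unchanged.

## 5 Concluding remarks

In the gossip F&J model, the fluctuations of one individual generically encode the whole network. Erasing names and dates, or hiding agents, does not destroy identifiability.

The results do not address efficiency. The estimator is an exhaustive search, and we do not bound $K$ or the constants in Theorem 3. A unit change in a prejudice at distance $r$ from the panel moves each record by at most $\lambda_{\max}^r$, so remote agents should be expensive to learn. We also do not exclude that a nongeneric model with more parameters imitates a generic one.

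## Appendix A. Preliminaries and proof of Proposition 1

We let $b$ be complex. *Row $i$* means the set of arcs leaving $i$, or the corresponding coordinates of $b$. For a non-loop arc $e$ in row $i$,

$$b_e=a_{(i,i)}-a_e\ \text{ if $i$ has a loop},\qquad b_e=\frac1{d_i-1}\sum_{h\in\text{row }i}a_h-a_e\ \text{ otherwise}. \tag{5}$$

Hence $(a_e)$ is a second system of linear coordinates on $\mathbb C^{\mathcal E}$.

For a word $w=s_1\cdots s_l$, put $A_w=A_{s_1}\cdots A_{s_l}$. A *sweep* is a word in which every agent is active at least once. From (3), $\Gamma(\omega)$ is the identity matrix at $b=0$, and

$$\Gamma(w\omega)-\Gamma(w\tilde\omega)=A_w\big(\Gamma(\omega)-\Gamma(\tilde\omega)\big). \tag{6}$$

Let $\mathcal B$ be the set of $b$ such that $|a_e|<1$ for all loops and, for some positive vector $v$,

$$|a_e|v_i+|b_e|v_j<v_i\qquad\text{for all non-loop arcs }e=(i,j).$$

This set is open and is preserved by multiplication by scalars of modulus at most one. Its intersection with any linear subspace is therefore connected. It contains:

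- the set $\mathcal D=\{b:\sum_j|b_{ij}|<1\ \forall i\}$, by taking $v=\mathbf 1$;
- the polydisc $\mathcal P_i$ on which only row $i$ is nonzero and all $|a_e|<1$, by taking $v_i=1$ and the other entries small.

Let $F=\mathbf e_I^\top\Gamma(\omega)$, viewed as a random row-vector function of $b$.

**Lemma 1.** *The series (3) converges locally uniformly on $\mathcal B$. In the topology of locally uniform convergence, the law of $F$ has compact support $\mathcal F$. This support is the closure of the set of all $\mathbf e_o^\top\Gamma(\omega)$ with $o\in\mathcal O$. Its elements have integer Taylor coefficients at $0$, and those that are rational with denominator nonvanishing on $\mathcal B$ are dense in it.*

*Proof.* Near any point of $\mathcal B$, the defining inequalities hold with a fixed $v$ and a factor $\kappa<1$ on the right. In the norm $\max_i|x_i|/v_i$, each $A_s$ has norm at most $1$, and each sweep has norm at most $\kappa$. Every step preserves the ball of radius $\|c\|/(1-\kappa)$. This gives convergence and locally uniform bounds, and Montel's theorem gives compactness.

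By (6), a prefix made of many sweeps nearly determines $\Gamma$. Every prefix has positive probability, which identifies the support. The partial sums of (3) are integer polynomials, so all limits have integer Taylor coefficients. Finally, periodic histories give a dense subset, and $\Gamma(www\cdots)$ is $(\mathrm{Id}-A_w)^{-1}$ times a polynomial matrix. ∎

**Lemma 2.** *Let $b\in\mathcal D$ be real and nonnegative. The vectors $f(b)$, $f\in\mathcal F$, span $\mathbb R^{\mathcal V}$ in each of the following cases:*

1. *the coordinates of $b$ are algebraically independent;*
2. *$b_h=0$ for one non-loop arc $h$, the other coordinates are algebraically independent, and every agent can be reached from $\mathcal O$ along arcs other than $h$.*

*Proof.* Suppose that $c$ annihilates all these vectors, so that $X_o=0$ almost surely for $o\in\mathcal O$. If $X_i$ is deterministic and $b_{ij}\ne0$, then stationarity and (2) show that $X_j$ is deterministic. Hence $X$ equals a constant vector $y$, which every update fixes:

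$$b_{ij}(y_i-y_j)=t_i:=c_i-(1-\lambda_i)y_i\qquad(j\in\mathcal N_i). \tag{7}$$

In particular, $b_{ji}t_i=-b_{ij}t_j$.

In case 2, delete the edge underlying $h$. On each component of the resulting graph, $t$ vanishes either everywhere or nowhere. A component not containing the tail of $h$ has at most one vertex that lost an edge. Since all $d_i\geq2$, it contains a loop or a cycle of length at least three.

By (7), $t$ vanishes at the tail of $h$ and at any agent with a loop. It also vanishes on a cycle, since there $\prod(-b_{ji}/b_{ij})\ne1$. Thus $t=0$. By (7), $y$ is constant across agents, so $y=0$ and $c=0$. ∎

*Proof of Proposition 1.* The matrices $A_s$ are nonnegative, and the row sums of $\mathbb E A_s$ are at most $\kappa=1-\beta(1-\lambda_{\max})<1$. Two trajectories in $[0,1]^{\mathcal V}$ driven by the same steps are therefore at expected sup-distance at most $n\kappa^l$ after $l$ steps.

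Put $Z_r(k)=\sum_ip_i(k)x_i(k)^r\in[0,n]$. For $l\ge1$, the conditional mean of $Z_r(k+l)$ given everything up to time $k$ is within $rn^2\kappa^l$ of $\mu_r\sum_i\pi_i$. Hence $t^{-1}\sum_{k\le t}Z_r(k)$ has mean square error at most $C(r+1)/t$. Sum the absolute errors with weights $2^{-r}$, and normalize by $T/t$, which is the case $r=0$. ∎

## Appendix B. Proof of Theorem 1

**Lemma 3.** *There is an integer $N_0\geq1$, independent of $r$, such that $M_{r,i}=P_{r,i}/Q_r$, where $P_{r,i}$ and $Q_r$ are polynomials over $\mathbb Z[1/N_0]$, $Q_r(0)=1$, and $Q_r\neq0$ when $b_1,\dots,b_r\in\mathcal B$. For every prime $p\nmid N_0$, (4) holds as an identity in $\mathbb F_p(\theta)$.*

*Proof.* For $J\subseteq\{1,\dots,r\}$, put $V_J=\mathbb E\bigotimes_{l\in J}X(\theta_l)$. We have $X(\theta_l)=A_s(b_l)\widetilde X(\theta_l)+D_sc_l$, where $\widetilde X$ is computed from the shifted history and is independent of $s$. Expanding the tensor product gives

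$$\Big(\mathrm{Id}-\mathbb E\bigotimes_{l\in J}A_s(b_l)\Big)V_J=\sum_{J'\subsetneq J}C_{J,J'}V_{J'}\qquad(J\ne\emptyset), \tag{8}$$

with polynomial matrices $C_{J,J'}$.

The matrix on the left is invertible on $\mathcal B^r$, because the powers of $\mathbb E\bigotimes_l A_s(b_l)$ tend to zero by the bounds in Lemma 1. At $b_l=0$ it is diagonal. Each diagonal entry is then the probability that some fixed nonempty set of agents contains an active one. There are finitely many such probabilities, whatever $r$ is. Choose $N_0$ so that they, and the probability of a step, are units of $\mathbb Z[1/N_0]$. Cramer's rule and induction prove the first claim.

In particular, all joint moments of $X(\theta)$ can be reduced modulo $p$. For a power $q$ of $p$, we have the polynomial congruence

$$\big(A_s(b)x+D_sc\big)^q\equiv A_s(b^q)x^q+D_sc^q\pmod p .$$

Therefore the reductions of the tensors $\mathbb E\bigotimes_{l\in J}X(\theta)^{q_l}$ satisfy (8) with $\theta_l=\theta^{q_l}$. The determinants of this system have nonzero constant terms in $\mathbb F_p$, so its solution is unique. The entry $(i,\dots,i)$ gives (4). ∎

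The next lemma is Kronecker's substitution, for power series.

**Lemma 4.** *Let $\Psi(\tau_0,\dots,\tau_r)$ be a nonzero formal power series in $r+1$ groups of $d$ variables, and let $q\ge2$ be an integer. Then $\Psi(\tau,\tau^{q_1},\dots,\tau^{q_r})\ne0$ for some powers $q_1,\dots,q_r$ of $q$.*

*Proof.* It suffices to treat $r=1$ over an arbitrary coefficient ring and iterate. Among the monomials $\tau_0^\gamma\tau_1^\alpha$ of $\Psi$, choose one with $|\alpha|$ minimal, and take $q_1>|\gamma|$. Suppose another monomial satisfies $\gamma'+q_1\alpha'=\gamma+q_1\alpha$. Then $\alpha'\le\alpha$ entrywise, so $\alpha'=\alpha$ and $\gamma'=\gamma$. The chosen monomial therefore does not cancel. ∎

*Proof of Theorem 1.* Let $\mathbb K\subset\mathbb R$ be the field generated by the coordinates of $\theta,\theta',\nu,\nu'$. Write $\mathbb K=\mathbb Q(y,w)$, where $y=(y_1,\dots,y_d)$ is a transcendence basis. Let $\Phi$ be an irreducible integer polynomial with $\Phi(y,w)=0$.

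Since $\partial_w\Phi(y,w)\neq0$, the equation $\Phi(y+\tau,w(\tau))=0$ has a convergent real power series solution with $w(0)=w$. Its coefficients lie in $\mathbb Z[y,w,1/\partial_w\Phi(y,w)]$. Sending $(y,w)$ to $(y+\tau,w(\tau))$ defines a homomorphism $z\mapsto z(\tau)$ from $\mathbb K$ to convergent real power series, with $z(0)=z$.

This defines $\theta(\tau),\theta'(\tau),\nu(\tau),\nu'(\tau)$. Their coefficients lie in a finitely generated ring $\mathcal A\subset\mathbb R$. The maps $z\mapsto\partial_kz(0)$ form a basis of the derivations of $\mathbb K$. In characteristic zero, algebraically independent elements have independent differentials. Hence $\theta(\tau)$ and $\theta'(\tau)$ each have a nonzero Jacobian minor of full size at $0$, which proves claim 1.

Fix $r$ and consider the power series

$$\Psi=Q_r'\sum_i\nu_i(\tau_0)P_{r,i}-Q_r\sum_i\nu_i'(\tau_0)P'_{r,i}.$$

Here unprimed polynomials are evaluated at $(\theta(\tau_1),\dots,\theta(\tau_r))$ and primed ones at $(\theta'(\tau_1),\dots,\theta'(\tau_r))$. We claim that $\Psi=0$.

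Suppose not. Adjoin to $\mathcal A$ the inverses of $N_0$, $N_0'$, the two minors and one nonzero coefficient of $\Psi$. Reduce modulo a maximal ideal. A field that is finitely generated as a ring is finite, so the quotient is some $\mathbb F_q$. The series $\Psi$ remains nonzero.

The coordinates of $\theta(\tau)$ still have independent linear parts. Thus a nonzero polynomial over $\mathbb F_q$ remains nonzero when evaluated at $\theta(\tau)$, and the same holds for $\theta'(\tau)$. In particular, we may substitute these series into the rational functions in (4).

With denominators cleared, each identity $\mu_k=\mu'_k$ is a polynomial relation among $\theta,\theta',\nu,\nu'$ over $\mathbb Z[1/(N_0N_0')]$. It therefore holds for the power series, and for their reductions. Take $k=q_1+\dots+q_r$, where the $q_l$ are powers of $q$. Over $\mathbb F_q$ we have $\theta(\tau)^{q_l}=\theta(\tau^{q_l})$, and likewise for $\theta'$. So (4) gives

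$$\Psi(\tau,\tau^{q_1},\dots,\tau^{q_r})=0$$

for all such powers. This contradicts Lemma 4.

Choose $U$ so that all the series converge and $b(\tau)\in\mathcal B$, $b'(\tau)\in\mathcal B'$. Setting $\tau_0=0$ in $\Psi=0$ shows that the two random functions have the same mixed moments of all orders. At real points they are real and bounded, so their finite-dimensional laws there agree. A holomorphic function on $U$ is determined by its values at real points, and claim 2 follows. ∎

## Appendix C. Proof of Theorem 2

Write $b^\star=b(0)$ for the true value of $b$. The map sending $f\in\mathcal F$ to the function $\tau\mapsto f(b(\tau))c(\tau)$ is continuous. It is injective because $\theta(U)$ contains an open set. The same holds for $\mathcal F'$.

By Theorem 1 and compactness, there is a homeomorphism $\mathcal F'\to\mathcal F$ that carries the law of $F'$ to the law of $F$. Corresponding elements, called *partners*, satisfy

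$$f(b(\tau))\,c(\tau)=f'(b'(\tau))\,c'(\tau)\qquad(\tau\in U). \tag{9}$$

### C.1 Continuation to the origin

**Lemma 5.** *There are a holomorphic map $\phi:\mathcal B\to\mathbb C^{\mathcal E'}$ and a meromorphic matrix $L$ on $\mathcal B$ with the following properties.*

1. *$\phi(b(\tau))=b'(\tau)$ and $\phi(0)=0$. Each $a'_e\circ\phi$ has modulus less than one, and its linear part has integer coefficients in the variables $b_h$.*
2. *Every matrix $A'_w\circ\phi$ has spectral radius at most one on $\mathcal B$.*
3. *$c'(\tau)=L(b(\tau))c(\tau)$ near $\tau=0$, and partners satisfy $f=(f'\circ\phi)L$ on $\phi^{-1}(\mathcal B')$.*
4. *If $\phi'$ is the map obtained by exchanging the two models, then $\phi$ and $\phi'$ are mutually inverse near $0$.*

*Proof.* Fix $o\in\mathcal O'$ and $k\in\mathcal V'$. Take two primed histories that differ only in the arc, $(k,j)$ or $(k,l)$, used by $k$ in the most recent step. The difference of their matrices $\Gamma'$ is $\mathbf e_ky$, where the row vector $y$ has the nonzero linear part

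$$b'_{kj}(\mathbf e_j-\mathbf e_k)^\top-b'_{kl}(\mathbf e_l-\mathbf e_k)^\top .$$

By (6), for every word $w$ the function $(A'_w)_{ok}\,y$ is a difference of two elements of $\mathcal F'$. Let $H_w$ be the difference of their partners. The $H_w$ are locally uniformly bounded on $\mathcal B$, and on $U$

$$H_w(b)\,c=(A'_w)_{ok}(b')\;y(b')\,c'. \tag{10}$$

By connectedness there is a word $w_0$ with $(A'_{w_0})_{ok}\not\equiv0$. Then $H_{w_0}\not\equiv0$.

(1) Let $e$ be an arc leaving $k$. Since all degrees are at least two, there is a step $s$ in which $k$ uses $e$ and no other agent picks $k$. Then $A'_s\mathbf e_k=a'_e\mathbf e_k$. Put $H_r=H_{w_0s^r}$ and $\psi_e=(H_1c)/(H_0c)$. By (10) and analytic continuation,

$$H_rc=\psi_e^r\,H_0c\qquad\text{on }\mathcal B\times\mathbb C^{\mathcal V},\quad r\ge0 .$$

The left side is bounded in $r$, so $|\psi_e|\le1$ wherever $H_0c\ne0$. By Riemann's extension theorem $\psi_e$ is holomorphic, and by Liouville's theorem it does not depend on $c$. It equals $a'_e$ along $U$, and $0<a'_e<1$ at $\tau=0$. The maximum principle gives $|\psi_e|<1$ everywhere.

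Let $\operatorname{in}$ denote the homogeneous part of lowest degree at the origin. By Lemma 1, $\operatorname{in}(\psi_e)^r\operatorname{in}(H_0c)$ has integer coefficients for every $r\ge0$. So $\operatorname{in}(\psi_e)$ has rational coefficients, and by Gauss's lemma they are integers. Since $|\psi_e(0)|<1$, we get $\psi_e(0)=0$. The linear part of $\psi_e$ is either zero or $\operatorname{in}(\psi_e)$. Define $\phi$ by $a_e'\circ\phi=\psi_e$.

(2) By (10), the identity $\big((A'_{w_0})_{ok}\circ\phi\big)H_w=\big((A'_w)_{ok}\circ\phi\big)H_{w_0}$ holds on $\mathcal B$. Apply this for every $k$. For $b$ outside a proper analytic subset, the rows $\mathbf e_o^\top A'_w(\phi(b))$ are then bounded in $w$, and no coordinate of $\phi(b)$ vanishes.

For such $b$, the row vectors $z$ with $\sup_w\|zA'_w(\phi(b))\|<\infty$ form a subspace invariant under all steps. If it contains $\mathbf e_i^\top$, then by (2) it contains $\mathbf e_j^\top$ for each neighbor $j$. It is therefore the whole space. This proves the spectral bound for these $b$, and continuity extends it to $\mathcal B$.

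(3) By Lemmas 1 and 2, there is a square matrix $S'$, invertible at $b'(0)$, whose rows are rational elements of $\mathcal F'$. Let $S$ be the matrix of their partners, and put $L=(S'\circ\phi)^{-1}S$. Then (9) gives $c'=Lc$ near $\tau=0$, and hence $f=(f'\circ\phi)L$ near $b^\star$. For rational $f'$ this is an identity of meromorphic functions on $\mathcal B$. The general case follows by density.

(4) Apply the construction in (1) with the models exchanged. For each $e\in\mathcal E$ it gives differences $Y_0\not\equiv0$ and $Y_1=a_eY_0$ of elements of $\mathcal F$, whose partner differences satisfy $H_1'=(a_e\circ\phi')H_0'$. Since $\phi(0)=0$, part 3 applies near $0$. It gives $a_eY_0=(a_e\circ\phi'\circ\phi)Y_0$, so $\phi'\circ\phi$ is the identity. The other composition is treated symmetrically. ∎

### C.2 The graph

In this subsection $a'_e$ and $b'_e$ denote functions on $\mathcal B$, obtained by composition with $\phi$. Let $\ell_e$ be the linear part of $b'_e$, and let $\mathbb D$ be the unit disc.

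By the Schwarz lemma on the discs $t\mapsto tb$, the linear part of $a'_e$ is bounded by one on $\mathcal B$. An integer linear form bounded by one on $\mathcal D$ involves only one row, say row $i$. The bound on $\mathcal P_i$ then shows that its coefficients in the coordinates $(a_h)$ have absolute sum at most one.

So, in the $a$-coordinates, both $d\phi(0)$ and its inverse are real matrices that do not increase the sup norm. Hence $d\phi(0)$ is a signed permutation. We use it to identify the *sets* $\mathcal E$ and $\mathcal E'$, so that

$$a'_e=\epsilon_ea_e+O(|b|^2),\qquad\epsilon_e=\pm1 .$$

Write $\tilde e$ for the reverse of $e$ in $\mathcal G'$. Put $\delta=1$ if $m'=1$, and $\delta=0$ otherwise. If $e$ is not a loop of $\mathcal G'$, define

$$\chi'_e(\xi)=(\xi-a'_e)(\xi-a'_{\tilde e})-\xi^\delta\, b'_eb'_{\tilde e}. \tag{11}$$

For $m'\ge2$, let $w$ be one step using both $e$ and $\tilde e$. For $m'=1$, let $w$ consist of the two steps using them in turn. In both cases $A'_w$ is block triangular, with a $2\times2$ diagonal block whose characteristic polynomial is (11). By Lemma 5, the roots of $\chi'_e$ lie in $\overline{\mathbb D}$.

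We use an elementary form of the Schwarz lemma for the spectral radius; compare [16].

**Lemma 6.** *Let $\mathcal Z$ be a connected complex manifold, possibly a point, and let $k\ge1$. Let $\chi(\xi)=\xi^2+p_1\xi+p_2$ have its roots in $\overline{\mathbb D}$, where $p_1/t^k$ and $p_2/t^{2k}$ are holomorphic in $(t,z)\in\mathbb D\times\mathcal Z$. If $|\epsilon|=1$, then $t^{-2k}\chi(\epsilon t^k)$ either has no zero or vanishes identically.*

*Proof.* The power sum $\xi_1^r+\xi_2^r$ of the roots is holomorphic, bounded by $2$ and divisible by $t^{kr}$. It is therefore bounded by $2|t|^{kr}$ for every $r$, which forces $|\xi_1|,|\xi_2|\le|t|^k$. Thus $t^{-2k}\chi(\rho\epsilon t^k)$ has no zero when $\rho>1$. Let $\rho\downarrow1$ and apply Hurwitz's theorem. ∎

**Lemma 7.** *Let $e=(i,j)$ in $\mathcal G$, and consider the identities*

$$a'_e=\epsilon_ea_e,\qquad b'_eb'_{\tilde e}=0,$$

*the second only when $e$ is not a loop of $\mathcal G'$. If $i=j$, they hold on $\mathcal B$. If $i\ne j$, they hold on the subset of $\mathcal B$ where row $j$ vanishes, and on the subset where $b_e=0$.*

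*Proof.* Call $z\in\mathbb C^{\mathcal E}$ *extremal* if $a_e(z)=1$ and $\mathbb Dz\subset\mathcal B$. For such $z$, the equality case of the Schwarz lemma gives $a'_e(tz)=\epsilon_et$. Hence at the point $tz$,

$$\chi'_e(\epsilon_et)=-(\epsilon_et)^\delta\, b'_eb'_{\tilde e}.$$

Let $\mathcal Z$ be a connected complex manifold of extremal points, and suppose that $\ell_e\ell_{\tilde e}$ vanishes at one of them. Lemma 6 with $k=1$ then shows that both identities hold on $\mathbb D\mathcal Z$. We apply this twice.

First, let $Y$ be the whole space if $i=j$, and the subspace where row $j$ vanishes otherwise. Let $z^0\in Y$ be the point with $a_e=1$ and all other $a_h=0$. By (5), its non-loop coordinates $b_h$ have modulus at most one. All points of $Y\cap\{a_e=1\}$ near $z^0$ are extremal. To see this, take $v_i=1$, take $v_k=1/2$ for $k\neq i,j$, and, if $j\neq i$, take $v_j$ small depending on $t$.

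Moreover $\ell_{\tilde e}(z^0)=0$, because $e$ and $\tilde e$ lie in different rows of $\mathcal G'$. The identities therefore hold on an open subset of $Y$, and hence on $Y\cap\mathcal B$.

Second, let $i\ne j$. Fix row $i$ to be a probability vector with $b_e=0$, and let the other rows range over open unit $\ell^1$ balls. This is a connected manifold of extremal points. It meets $Y$, where $\ell_e\ell_{\tilde e}=0$ by the first case. As row $i$ varies, the resulting discs cover a nonempty open set of real points of $\{b_e=0\}$. Analytic continuation completes the proof. ∎

We can now match loops, reverse arcs and rows.

*Loops.* The forms $\ell_e$ are nonzero, so $b'_eb'_{\tilde e}\not\equiv0$. By Lemma 7, a loop of $\mathcal G$ is a loop of $\mathcal G'$. The converse holds by symmetry.

*Reverse arcs.* Let $e=(i,j)$ with $i\ne j$. By Lemma 7, $\ell_e\ell_{\tilde e}$ is divisible by $b_e$ and by $b_{\tilde e}$, so it is proportional to $b_eb_{\tilde e}$. It vanishes when row $j$ does, so $\tilde e$ leaves $j$. Exchanging $e$ and $\tilde e$ shows that $\tilde e$ enters $i$. Hence $\tilde e=\bar e$, and $\ell_e$ is proportional to $b_e$ or to $b_{\bar e}$.

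Suppose that $\ell_e$ is proportional to $b_{\bar e}$. Then it does not involve $a_e$. By (5), the row of $e$ in $\mathcal G'$ consists of two non-loop arcs $e$ and $h$, with $\ell_e=\pm a_h$ and $\ell_h=\pm a_e$. The first equality puts $h$ in row $j$ of $\mathcal G$. It also gives $h\ne\bar e$, since $a_{\bar e}$ does not contain $b_{\bar e}$. But $\ell_h$ is proportional to $b_h$ or $b_{\bar h}$, so the second equality puts $\bar h$ in row $i$. Then $h=\bar e$, a contradiction. Thus $\ell_e$ is proportional to $b_e$.

*Rows.* Link each non-loop arc $e$ to the arcs $h$ for which $a_h$ occurs in $b_e$. By (5), the resulting equivalence classes are the rows of $\mathcal G$. The same construction with $\ell_e$ gives the rows of $\mathcal G'$. So the rows agree.

The identification of arcs preserves rows and reversal, so it is a graph isomorphism. From now on $\mathcal G'=\mathcal G$.

### C.3 The weights and susceptibilities

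Comparing coefficients in (5) shows that $\epsilon_e$ is constant on any row with a loop or with at least three arcs. On the remaining rows, the $a_e$ are a permutation of the $b_e$. Hence $\eta=d\phi(0)$ acts by sign changes in both coordinate systems. It preserves $\mathcal B$ and the subspaces of Lemma 7.

In this subsection $a'_e$ and $b'_e$ denote the compositions with $\phi\circ\eta$. Then $b'=b+O(|b|^2)$, the spectral bounds still hold, and Lemma 7 holds with all $\epsilon_e=1$. We prove that $b'=b$. Fix a non-loop arc $e=(i,j)$.

*Step 1: if $m'=1$, then $a'_e$ and $a'_{\bar e}$ vanish to third order on the plane where only $x=b_e$ and $y=b_{\bar e}$ are nonzero.*

By Lemma 7, every $a'_h-a_h$ vanishes on both axes of this plane. The same then holds for every $b'_h-b_h$, so its quadratic part is a multiple of $xy$.

Consider the word that uses $e$ exactly $r$ times and then $\bar e$ exactly $r$ times. As $r\to\infty$, its $2\times2$ block tends to a matrix with the eigenvalue

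$$\frac{b'_eb'_{\bar e}}{(1-a'_e)(1-a'_{\bar e})}.$$

This function is bounded by one on the bidisc $|x|,|y|<1$, and its coefficient of $xy$ is one. By Parseval's identity it equals $xy$.

On the plane $a_e=a_{\bar e}=0$, so $a'_e$ and $a'_{\bar e}$ vanish to second order. Therefore $b'_eb'_{\bar e}-xy$ vanishes to fourth order. Its cubic terms show that $b'_e$ and $b'_{\bar e}$ have no quadratic part.

If $i$ has a loop, then $\lambda_i'=\lambda_i=x$ by Lemma 7, and the claim follows from $a'_e=x-b'_e$. Otherwise $a'_e=\sum b'_h$, summed over the other arcs of row $i$. On $\{b_h=0\}$ we have $b'_hb'_{\bar h}=0$ and $b'_{\bar h}\not\equiv0$, so $b'_h=0$ there. Thus $a'_e=0$ on the plane. The arc $\bar e$ is treated in the same way.

*Step 2: $\chi'_e=\chi_e$, where $\chi_e(\xi)=(\xi-a_e)(\xi-a_{\bar e})-\xi^\delta b_eb_{\bar e}$.*

Put $k=1+\delta$. Let $|\zeta|=1$, and let $z\in\mathbb R^{\mathcal E}$ be nonnegative, with rows $i$ and $j$ summing to one and the other rows to at most one. Consider the disc in $\mathcal D$ given by

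$$b_e=t\zeta z_e,\qquad b_{\bar e}=t\zeta^{-1}z_{\bar e},\qquad b_h=t^kz_h\quad(h\neq e,\bar e). \tag{12}$$

Along it, $\chi_e(t^k)=0$ and $b'_eb'_{\bar e}-b_eb_{\bar e}=O(t^3)$. Also $a'_e-a_e$ and $a'_{\bar e}-a_{\bar e}$ are $O(t^{k+1})$; for $k=2$ this uses Step 1. Hence Lemma 6 applies to $\chi'_e$, and $\chi'_e(t^k)=O(t^{2k+1})$. We conclude that $\chi'_e(t^k)=0$ for all $t$.

Write $\chi'_e-\chi_e=P(b)\xi+Q(b)$. Give weight $1$ to $b_e$ and $b_{\bar e}$, and weight $k$ to $\xi$ and the other coordinates. Each weighted homogeneous part of $P\xi+Q$ is a polynomial that vanishes at the points (12) with $\xi=t^k$. It therefore also vanishes there for all $\zeta\ne0$ and all complex $z$ whose rows $i$ and $j$ sum to one.

For $b$ in a dense open set, $\chi_e$ has two distinct nonzero roots, and each root $\xi$ arises in this way. Indeed, choose $t$ with $t^k=\xi$, and put

$$z_h=b_h/\xi\ \ (h\ne e,\bar e),\qquad z_e=1-a_e/\xi,\qquad z_{\bar e}=1-a_{\bar e}/\xi,\qquad\zeta=b_e/(tz_e).$$

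The formula for $b_{\bar e}$ in (12) is then the equation $\chi_e(\xi)=0$. Each homogeneous part has degree at most one in $\xi$ and two roots, so it is zero.

*Step 3: $b'=b$.*

Suppose not, and let $r\ge2$ be the lowest degree occurring in $b'-b$. Let $\alpha_e$ and $y_i$ be the degree-$r$ parts of $a'_e-a_e$ and $\lambda'_i-\lambda_i$. For loops, $\alpha_e=0$ by Lemma 7. For $e=(i,j)$ with $i\ne j$, Step 2 gives

$$\alpha_{\bar e}=-\alpha_e,\qquad (a_{\bar e}-a_e)\alpha_e=(1-\delta)\big[b_{\bar e}(y_i-\alpha_e)+b_e(y_j+\alpha_e)\big].$$

If $\delta=1$, all $\alpha_e$ vanish, which is a contradiction.

If $\delta=0$, the second equation reads $(\lambda_j-\lambda_i)\alpha_e=b_{ji}y_i+b_{ij}y_j$. Thus $y_i=0$ when $i$ has a loop, and otherwise

$$(d_i-1)y_i=\sum_{j\in\mathcal N_i}\frac{b_{ji}y_i+b_{ij}y_j}{\lambda_j-\lambda_i}.$$

The determinant of this linear system is a nonzero rational function of $b$. To check this, number the agents, put $b_{ij}=\varepsilon^iW_{ij}$ and let $\varepsilon\to0$. The limiting system is triangular, with diagonal entries $1$ or $d_i-1-\sum_{j<i}W_{ji}$. These are nonzero for generic stochastic $W$. Hence $y=0$ and $\alpha=0$, again a contradiction.

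We have proved that $\phi=\eta$. Both $b^\star$ and $\phi(b^\star)$ have positive coordinates, so $\eta$ is the identity. Therefore $W'=W$ and $\Lambda'=\Lambda$.

### C.4 The prejudices and sampling frequencies

Partners now satisfy $f=f'L$ on $\mathcal B$, and $L$ is invertible by Lemma 2. We show that $L$ is the identity.

A *selector* $\sigma$ assigns to each agent $i$ an arc $\sigma_i$ leaving it. The *route* of $(\sigma,o)$ is the set of arcs met by following $\sigma$ from $o$. It is a path, possibly empty, followed by a cycle. Here loops and pairs of opposite arcs count as cycles.

The steps that follow $\sigma$ have a common fixed point. So all histories that follow $\sigma$ give the same row $f_{\sigma,o}=\mathbf e_o^\top\Gamma(\omega)$, whatever $m$ is. Its entry $k$ is zero unless the route visits $k$, in which case

$$(f_{\sigma,o})_k=\frac{\prod_{h\in P}g_h}{(1-a_{\sigma_k})(1-\gamma)},\qquad g_h=\frac{b_h}{1-a_h}. \tag{13}$$

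Here $P$ is the part of the route before the first visit to $k$. If $k$ lies on the cycle and the cycle is not a loop, then $\gamma$ is the product of the $g_h$ around it. Otherwise $\gamma=0$.

For positive real $b\in\mathcal D$, the convex hull $\mathcal Q(b)$ of $\{f(b):f\in\mathcal F\}$ is the polytope generated by the $f_{\sigma,o}(b)$ with $o\in\mathcal O$. This is the usual optimality of stationary policies [17]. Given a real $c$, maximizing (2) over the arcs of each row defines a contraction. Let $\bar x$ be its fixed point and $\sigma$ a maximizing selector. Every step preserves $\{x\le\bar x\}$, so $X_o\le\bar x_o=f_{\sigma,o}(b)c$.

For almost every such $b$, the matrix $L(b)$ is finite and invertible, and it maps $\mathcal Q'(b)$ onto $\mathcal Q(b)$. We may also assume that Lemma 2 applies, and that each of the finitely many functions $f_{\sigma,i}L-f_{\rho,j}$ vanishes at $b$ only if it vanishes identically. Fix such a $b$. For each vertex $f_{\sigma,i}(b)$ of $\mathcal Q'(b)$, with $i\in\mathcal O'$, there are then a selector $\rho$ and an agent $j\in\mathcal O$ such that

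$$f_{\sigma,i}\,L\equiv f_{\rho,j}. \tag{14}$$

To compare the two sides, fix an arc $e$. Let $\operatorname{ord}_e$ be the order of vanishing, for meromorphic germs at $0$, along the line $\{a_h=0\ \forall h\ne e\}$. Call $f$ *$e$-accessible for $F$* if

$$\mathbb P\big(\operatorname{ord}_e(F-f)\ge r\big)>0\qquad\text{for every }r .$$

Multiplication by $L$ or $L^{-1}$ changes orders by a bounded amount. So $f'$ is $e$-accessible for $F'$ exactly when $f'L$ is $e$-accessible for $F$.

**Lemma 8.** *Almost surely, for every $r$, $F$ equals a polynomial up to terms with $\operatorname{ord}_e\ge r$. For $o\in\mathcal O$, the function $f_{\sigma,o}$ is $e$-accessible for $F$ if and only if $e$ is not on its route.*

*Proof.* Suppose that $e$ is not on the route, and let $w$ consist of $2r$ sweeps following $\sigma$. Each entry of $\mathbf e_o^\top A_w$ is a sum of products of at least $2r$ factors $a_h$ or $b_h$, with $h$ on the route. All these factors vanish on the line, except possibly a factor $b_h$ with $h$ in the row of $e$. Such a factor moves to another agent, so two of them are never consecutive. Thus $\operatorname{ord}_e(\mathbf e_o^\top A_w)\ge r$, and (6) proves accessibility.

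Now take a selector that does not contain $e$. The corresponding word has $\operatorname{ord}_e(A_w)\ge r$, and it almost surely occurs in $\omega$. Truncating (3) after an occurrence proves the first claim.

Finally, let $e=\sigma_k$ be on the route. The part of (13) of lowest order along the line is $\prod_{h\in P}b_h/(1-a_e)$. This is not a polynomial, so $f_{\sigma,o}$ is not accessible. ∎

By Lemma 8, the two routes in (14) coincide. We claim that $i=j$.

Suppose that $i\ne j$. A route with a nonempty initial path determines its starting point. So the common route is a cycle through $i$ and $j$, and we may take $\rho=\sigma$. Put $h=\sigma_i$ and $e=\sigma_j$.

Assume first that every agent can be reached from $\mathcal O'$ without using $h$. By Lemma 2, some matrix $S'$ with rows in $\mathcal F'$ has $\det S'\not\equiv0$ on the hyperplane $\{b_h=0\}$. If $S$ is the matrix of partners, then $L=S'^{-1}S$. So $L$ and the identities $f=f'L$ restrict to this hyperplane. The hyperplane contains the line that defines $\operatorname{ord}_e$, and accessibility makes sense on it.

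On the hyperplane, $f_{\sigma,i}$ is $e$-accessible for $F'$. Indeed, if $I'=i$ and the last $r$ updates of $i$ use $h$, then $F'-f_{\sigma,i}$ is divisible by $a_h^r$. By (14), $f_{\sigma,j}$ is then $e$-accessible for $F$ on the hyperplane. But on the line itself $F$ is almost surely a polynomial, whereas $(f_{\sigma,j})_j=1/(1-a_e)$. This is a contradiction.

Hence the edge underlying $h$ is a bridge, and $\mathcal O'$ lies entirely on the side of $i$. The only cycle through $h$ is then $\{h,\bar h\}$, so $h=(i,j)$. The same argument with the models exchanged shows that $\mathcal O$ lies entirely on the side of $j$.

Since all degrees are at least two, some route from $\mathcal O'$ avoids $j$. Coordinates are nonnegative on $\mathcal Q'(b)$, so some vertex has coordinate $j$ equal to zero. Its route stays on the side of $i$ and cannot start in $\mathcal O$. This contradicts the equality of routes in (14), and the claim follows.

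Thus $L(b)$ fixes every vertex of $\mathcal Q'(b)$. The vertices span the space by Lemma 2, so $L(b)$ is the identity. This holds for almost every positive $b\in\mathcal D$, and hence identically.

Lemma 5 now gives $c'=c$, so $u'=u$. Moreover $F$ and $F'$ have the same law. Evaluating at $b=0$, where $F=\mathbf e_I^\top$, gives $\nu'=\nu$.

### C.5 The activation rate

Fix $o\in\mathcal O$ and condition on $F(0)=\mathbf e_o^\top$. This shows that $X_o$ has the same law under $m$ and $m'$, for every $b\in\mathcal B$ and every $c$.

Choose a neighbor $j\ne o$ of $o$. Let rows $o$ and $j$ be positive with sums at most $1/4$, let the other rows vanish, and put $c=\mathbf e_o$. Then $X_o\ge1$ and $0\le X_j\le1/3$, and all other opinions are zero. Equation (7) at agent $j$ shows that $X_o$ and $X_j$ are not both deterministic: its left side is negative for the neighbor $o$ and nonnegative for any other neighbor.

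The mean of $X$ does not depend on $m$. Neither do the diagonal stationarity equations for its covariance $\Sigma$. Let $\Delta$ be the difference of the covariances under $m$ and $m'$. Since $\Delta_{oo}=0$, these equations give

$$2a_{oj}\Delta_{oj}+b_{oj}\Delta_{jj}=0,\qquad \Big(d_j-\sum_{h\in\text{row }j}a_h^2\Big)\Delta_{jj}=2a_{jo}b_{jo}\Delta_{oj}.$$

All the coefficients are positive, so $\Delta=0$.

Let $\bar A$ be the mean step matrix on $\{o,j\}$ when both agents are active. Its entries lie in $(0,1/4]$. The off-diagonal stationarity equation is

$$(n-m)\big[\bar A\Sigma+\Sigma\bar A^\top-2\Sigma\big]_{oj}+(m-1)\big[\bar A\Sigma\bar A^\top-\Sigma\big]_{oj}=0 .$$

If it holds for two values of $m$, both brackets vanish. Put $y=\bar A_{oj}\Sigma_{jj}+\bar A_{jo}\Sigma_{oo}>0$. The first bracket gives $y\le2\Sigma_{oj}$, and the second gives $\frac78\Sigma_{oj}\le\frac14y$. These inequalities are incompatible, so $m'=m$. This completes the proof of Theorem 2. ∎

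## Appendix D. Proof of Theorem 3

There are finitely many types of dimension at most $N$. By Lemma 3, on each type the moments are rational functions over $\mathbb Q$ whose denominators do not vanish at admissible parameters. Apply Hilbert's basis theorem to the numerators of $\mu_r(\theta)-\mu'_r(\theta')$, $r\geq1$. It gives a $K$ such that, for any two of these types, equality of the first $K$ moments implies equality of all moments. The histograms then coincide, since they have bounded support.

On the given type, the Jacobian of $(\mu_1,\dots,\mu_K)$ has generic rank $N$. Otherwise the constant rank theorem and Fubini's theorem would give a fiber containing infinitely many generic parameters. This would contradict Theorem 2, since there are only finitely many relabelings.

Hence, for generic $\theta$, some $N$ of the moments are algebraically independent numbers. A competitor $\theta'$ with the same moments has all of them in the field $\mathbb Q(\theta')$. It has at most $N$ coordinates, so it is itself generic. By Theorem 2 it is a relabeling of the given model.

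The set of $\theta$ for which claim 1 fails is semialgebraic, by the Tarski–Seidenberg theorem. It contains no generic point, so it has empty interior and lies in the zero set of a nonzero polynomial. Let $R$ be the product of this polynomial and the numerator of a nonzero $N\times N$ minor of the Jacobian. This proves claim 1.

For claim 2, let $R(\theta)\ne0$. Under the bounds of Section 3.2, each type has a compact parameter set, on which the histogram is continuous for $\operatorname{dist}$. By claim 1, every wrong type of dimension at most $N$ is at positive distance from $\mu$.

By Proposition 1, and since $T/t\to\sum_i\pi_i$, the true model passes the threshold $T^{-1/4}$ with probability tending to one, while those wrong types fail it. On this event the estimator returns the true type, and

$$\operatorname{dist}\big(\mu(\widehat\theta_t),\mu\big)\le2\operatorname{dist}(\widehat\mu_t,\mu)=O_P(t^{-1/2}).$$

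Compactness and claim 1 give $\widehat\theta_t\to\theta$ in probability, up to relabeling. The Jacobian has rank $N$ at $\theta$, so near $\theta$ we have $\|\widehat\theta_t-\theta\|\le C\operatorname{dist}(\mu(\widehat\theta_t),\mu)$. The rate follows. ∎
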